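# The Limit Law of Minimax Model Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit law of Minimax Model Learning (MML) when its weight and value classes are Euclidean balls whose dimensions are of order $N\to\infty$. Even for a well-specified model with one parameter, the error from $n$ transitions has exact order $\sqrt{N/n}$. The rescaled error minimizes an explicit random convex function on a bounded set. In the simplest case it is a Cauchy variable folded into an interval. We prove this for general latent dynamics with Gaussian distractors whenever $n/N\to\infty$, and for block MDPs with fully tabular classes when $n\ge N^6$. We also find the limit of the whole set of near-minimizers. The cause is the product form of the discriminator: enlarging the discriminator class to a kernel ball gives a Gaussian limit at rate $n^{-1/2}$.

## 1 Introduction

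We consider estimating a transition model from $n$ logged transitions $(s,a,s')$, for use in off-policy evaluation (OPE). Minimax Model Learning, due to Voloshin, Jiang and Yue (2021), selects

$$
\widehat P\in\arg\min_{P\in\mathcal P}\ \max_{w\in\mathcal W,\,V\in\mathcal V}\Big|\mathbb E_n\Big[w(s,a)\big(\mathbb E_{\tilde s\sim P(\cdot\mid s,a)}V(\tilde s)-V(s')\big)\Big]\Big|, \tag{1}
$$

where $\mathbb E_n$ is the sample average. The class $\mathcal W$ should contain the density ratio of the target policy, and $\mathcal V$ should contain its value function in each candidate model. Under this realizability condition, Voloshin et al. bound the OPE error by the population minimax value plus sampling terms governed by a Rademacher complexity (their Theorems 3.1 and B.1). They also solve (1) for linear and tabular classes in which the empirical loss can be made zero. In the tabular case the solution is the maximum likelihood estimate (MLE).

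Realizability encourages a different regime: a small model class tested against large $\mathcal W$ and $\mathcal V$. There the complexity term is only an upper bound, and it is not evident that a model with few parameters pays for the size of its discriminators. Classical minimum distance theory keeps the discriminators fixed (Pollard, 1980). Franguridi and Moon (2022) let them grow, for an estimator that minimizes an operator norm, and prove consistency. We know of no limit law in this regime. Our question is: *"When the weight and value classes are large, which model does MML return?"*

We answer it for two families of MDPs with rich observations. Our results (1) give the exact rate, the limit of the set of near-minimizers and, under a rank condition, the limit law of the OPE error; (2) solve the limit problem in closed form for saturated and for rank-one models; and (3) show that the kernel loss used to implement MML has a different rate and a different limit.

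## 2 Preliminaries

A latent discounted MDP has states $z$, actions $a$ and pairs $x=(z,a)$. Its kernel belongs to a family $T_\theta(\cdot\mid x)$, where $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^d$. The true value $\theta^*$ is an interior point. The observed state $s$ determines $z$. The model $P_\theta$ draws $z'\sim T_\theta(\cdot\mid x)$ and then an observation of $z'$, and $\mathcal P=\{P_\theta\}$.

The transitions are i.i.d., and the law of $(x,z')$ is fixed. Rewards and the target policy depend only on latent variables, and the initial latent law is fixed. The value $J(\theta)$ of the target policy in $P_\theta$ is therefore a fixed function, which we take to be differentiable at $\theta^*$.

We fix bounded *relevant features* $\phi(x)\in\mathbb R^p$ and $\psi(z')\in\mathbb R^q$ with $\mathbb E\,\phi\phi^\top=I_p$ and $\mathbb E\,\psi\psi^\top=I_q$. Put

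$$
e_\theta=(T_\theta\psi)(x)-\psi(z'),\qquad \Sigma=\mathbb E[e_{\theta^*}e_{\theta^*}^\top]\preceq I_q,\qquad \bar X(\theta)=\mathbb E[\phi\,e_\theta^\top].
$$

Then $\bar X(\theta^*)=0$. Let $A:\mathbb R^d\to\mathbb R^{p\times q}$ be the derivative of $\bar X$ at $\theta^*$. We study two observation models, each with a size parameter $N\to\infty$.

**Distractor setting.** The latent MDP is arbitrary, and $s=(z,\omega)$. The standard Gaussian vector $\omega$ is drawn afresh at each step, independently of latent states and actions. With $m/N\to\rho^2$ for some $\rho\in(0,\infty)$,

$$
\mathcal W=\{\beta^\top(\phi,\omega_1,\dots,\omega_m):|\beta|\le1\},\qquad \mathcal V=\{\beta^\top(\psi,\omega_1,\dots,\omega_N):|\beta|\le1\}.
$$

**Block setting** (Du et al., 2019). The latent MDP is finite, and all entries of $T_{\theta^*}$ are positive. There are $N$ observed states, partitioned into blocks $\mathcal S_z$ with $|\mathcal S_z|/N\to\alpha_z>0$. State $z$ emits from a known distribution on $\mathcal S_z$. The laws $\mu$ of $(s,a)$ and $\nu$ of $s'$ give each point mass at least $c_0/N$, for a constant $c_0>0$. The classes $\mathcal W$ and $\mathcal V$ are the full unit balls of $L^2(\mu)$ and $L^2(\nu)$. Here $\phi$ lists the normalized indicators of latent pairs, and $\psi$ is an orthonormal basis of the centered functions of $z'$.

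We write $\ell_n(\theta)$ for the maximum in (1) at $P=P_\theta$, and $\ell_n^*=\min_\Theta\ell_n$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\Rightarrow$ is convergence in law. For a matrix $L$, let $\operatorname{dil}(L)=\begin{pmatrix}0&L\\L^\top&0\end{pmatrix}$. Its largest eigenvalue is $\|L\|$.

**Note.** The Appendix proves every result stated below.

## 3 The Limit Law of MML for Off-Policy Evaluation (OPE)

### 3.1 Natural Derivation

**Matrix form.** Complete $\phi$ and $\psi$ to orthonormal bases of the spans of $\mathcal W$ and $\mathcal V$, and call the added functions *spare*. In the block setting we omit the constant value function, on which the loss vanishes. Let $Z(\theta)$ be $\sqrt n$ times the matrix of the bilinear form in (1). Then

$$
\ell_n(\theta)=\frac{\|Z(\theta)\|}{\sqrt n},\qquad Z(\theta)=\begin{pmatrix}X(\theta)&B^\top\\ C(\theta)&G\end{pmatrix},\qquad X(\theta)=\sqrt n\,\mathbb E_n[\phi\,e_\theta^\top].
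$$

Spare value functions have mean zero under every $P_\theta(\cdot\mid s,a)$. Thus $B$ and the large noise block $G$ do not depend on $\theta$.

**Derivation.** Let $\sigma=\|G\|$, with unit singular vectors $u,v$ satisfying $Gv=\sigma u$. Put $\mathbf u=(u,v)$ and $H=\operatorname{dil}(G)$, and let $R\succeq0$ be the pseudo-inverse of $\sigma I-H$. Define

$$
\theta_h=\theta^*+\sqrt{N/n}\;h,\qquad Q_n(h)=2\sqrt N\big(\|Z(\theta_h)\|-\sigma\big)\ge0,\qquad Y_h=\begin{pmatrix}0&-C(\theta_h)\\ B&0\end{pmatrix}.
$$

Fix $t>0$ and set $\delta=t/(2\sqrt N)$. The inequality $Q_n(h)\le t$ says that $(\sigma+\delta)I\succeq\operatorname{dil}(Z(\theta_h))$. After reordering coordinates and changing the signs of the first $p$, this reads

$$
\begin{pmatrix}(\sigma+\delta)I+\operatorname{dil}(X(\theta_h))&Y_h^\top\\ Y_h&(\sigma+\delta)I-H\end{pmatrix}\succeq0 .
$$

When $\sigma$ is simple, the lower right block has inverse $\mathbf u\mathbf u^\top/(2\delta)+R(I+\delta R)^{-1}$. Taking a Schur complement gives the exact equivalence

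$$
Q_n(h)\le t\iff t\,M_n(h,t)\succeq g_n(h)g_n(h)^\top, \tag{2}
$$

where $g_n(h)=Y_h^\top\mathbf u$ and

$$
M_n(h,t)=N^{-1/2}\Big[(\sigma+\delta)I+\operatorname{dil}(X(\theta_h))-Y_h^\top R(I+\delta R)^{-1}Y_h\Big].
$$

Both objects have fixed dimension $p+q$. We will show that $M_n$ has a deterministic limit and $g_n$ a Gaussian one.

**Constants.** The rows of $G$ fall into classes $i\in\mathcal I$ and its columns into classes $j\in\mathcal J$, with the following data.

| | Distractor setting | Block setting |
|---|---|---|
| $\mathcal I$; $\mathcal J$ | one class each | latent pairs; latent states |
| $\alpha_i$; $\alpha_j$ | $\rho^2$; $1$ | $\alpha_z$ for $i=(z,a)$; $\alpha_z$ for $j=z$ |
| $k_{ij}$ | $1$ | $T_{\theta^*}(j\mid i)/\Pr(z'=j)$ |
| $\Sigma_i$ | $\Sigma$ | $\operatorname{Cov}(\psi(z')\mid x=i)$ |
| $\Sigma_j$ | $I_p$ | $\operatorname{diag}(k_{ij})_{i\in\mathcal I}$ |

Extend $k$ to a symmetric matrix on $\mathcal I\sqcup\mathcal J$ that vanishes on $\mathcal I\times\mathcal I$ and $\mathcal J\times\mathcal J$. Call $f\ge0$ *admissible* if $\sum_{i\in\mathcal I}f_i=\sum_{j\in\mathcal J}f_j=1$, and put

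$$
\Lambda(f)=\sum_{l\in\mathcal I\sqcup\mathcal J}\sqrt{\alpha_lf_l(kf)_l},\qquad \lambda=\max_{f\text{ admissible}}\Lambda(f). \tag{3}
$$

The maximizer $f$ is unique and positive (Lemma B.2). With $r_l=\sqrt{\alpha_lf_l/(kf)_l}$, define the positive definite matrices

$$
M_W=\lambda I_p-\sum_jr_j\Sigma_j,\quad M_V=\lambda I_q-\sum_ir_i\Sigma_i,\quad \Gamma_W=\sum_jf_j\Sigma_j,\quad\Gamma_V=\sum_if_i\Sigma_i .
$$

In the distractor setting these are

$$
\lambda=1+\rho,\quad M_W=\rho I_p,\quad M_V=I_q+\rho(I_q-\Sigma),\quad\Gamma_W=I_p,\quad\Gamma_V=\Sigma.
$$

**Definition 3.1 (Limit Problem).** Let $g=(g_W,g_V)$ have independent parts $g_W\sim\mathcal N(0,\Gamma_W)$ and $g_V\sim\mathcal N(0,\Gamma_V)$. Define

$$
M(h)=\begin{pmatrix}M_W&A(h)\\A(h)^\top&M_V\end{pmatrix},\qquad K=\{h:M(h)\succeq0\},
$$

$$
Q_g(h)=\inf\{t>0:tM(h)\succeq gg^\top\},\qquad \mathcal H_g(\varepsilon)=\{h:Q_g(h)\le\min Q_g+\varepsilon\}.
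$$

Thus $Q_g(h)=g^\top M(h)^{-1}g$ in the interior of $K$, and $Q_g=\infty$ outside $K$.

**Assumption 1 (Regular Model).** The map $\theta\mapsto(T_\theta\psi)(x)$ is $C^2$, with derivatives bounded uniformly in $x$. Also $\Sigma\succ0$, the map $A$ is injective, and $\bar X$ vanishes only at $\theta^*$.

**Assumption 2 (Sample Size).** In the distractor setting, $n/N\to\infty$. In the block setting, $n\ge N^6$.

**Theorem 3.1 (Near-Minimizers of MML).** *Under Assumptions 1 and 2, for every $\varepsilon>0$,*

$$
\Big\{h:\ \ell_n(\theta_h)\le\ell_n^*+\frac{\varepsilon}{2\sqrt{nN}}\Big\}\ \Rightarrow\ \mathcal H_g(\varepsilon)
$$

*in the Hausdorff metric. Jointly with this,*

$$
\sqrt{n/N}\;\ell_n^*\Rightarrow\lambda,\qquad 2\sqrt{nN}\,\big(\ell_n(\theta^*)-\ell_n^*\big)\Rightarrow Q_g(0)-\min Q_g .
$$

**Theorem 3.2 (Limit Law & OPE).** *Under the same assumptions, let $\widehat\theta$ be any measurable minimizer of $\ell_n$, and put $\widehat h_n=\sqrt{n/N}\,(\widehat\theta-\theta^*)$.*

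*(a) Both $|\widehat h_n|$ and $1/|\widehat h_n|$ are bounded in probability.*

*(b) Suppose that $\operatorname{rank}A(h)\ge d$ for all $h\ne0$, which is automatic when $d=1$. Then $Q_g$ almost surely has a unique minimizer $\widehat h$, and*

$$
\widehat h_n\Rightarrow\widehat h,\qquad \sqrt{n/N}\,\big(J(\widehat\theta)-J(\theta^*)\big)\Rightarrow\nabla J(\theta^*)^\top\widehat h .
$$

*The law of $\widehat h$ is symmetric, and its support is exactly the compact set $K$.*

**Remark 3.3.** Multiplying $\mathcal W$ or $\mathcal V$ by a positive number does not change $\widehat\theta$. Theorem 3.2 therefore holds for balls of any radii, including those large enough for realizability.

### 3.2 Interpretation

The sample complexity bound for MML controls the uniform deviation of the empirical loss. At the true model this deviation is $\ell_n(\theta^*)\approx\lambda\sqrt{N/n}$. Theorem 3.2 shows that the fitted model inherits an error of this order, however few parameters it has.

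One can read $M(h)$ as a covariance matrix whose cross block is the model error. Then $Q_g(h)$ is the squared Mahalanobis length of a single vector whose two halves are independent. MML behaves as if it were fitting a correlation to one observation, supplied by the top singular vectors of the noise. The statistic $X(\theta^*)$, which would determine the error without spare features, drops out of the limit.

The limit is bounded because $Q_n(h)\to\infty$ outside $K$: a model error of that size becomes visible above the noise. The boundary of $K$ plays the role of the threshold of Baik, Ben Arous and Péché (2005).

### 3.3 Comparison to the Kernel Loss

For their neural network experiments, Voloshin et al. use a closed form (their Proposition E.3). It equals the maximum over the whole unit ball of a reproducing kernel Hilbert space of functions of $(s,a,s')$. The maximizing function need not be a product $wV$. For the tensor product of our two feature spaces, this maximum is $\|Z(\theta)\|_F/\sqrt n$.

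**Proposition 3.4 (Kernel Loss).** *Under Assumptions 1 and 2, any minimizer $\widetilde\theta$ of $\|Z(\theta)\|_F$ satisfies*

$$
\sqrt n\,(\widetilde\theta-\theta^*)=-(A^*A)^{-1}A^*X(\theta^*)+o_P(1),
$$

*where $A^*$ is the adjoint of $A$. The limit is a centered Gaussian, the same as with no spare features.*

The kernel ball contains every product $wV$, so its Rademacher complexity is larger. Nevertheless, its estimation error is smaller by a factor of order $\sqrt N$.

## 4 Scenarios & Considerations

We now solve the limit problem in special cases. Write

$$
b=M_W^{-1/2}g_W,\qquad c=M_V^{-1/2}g_V,\qquad\widetilde A(h)=M_W^{-1/2}A(h)M_V^{-1/2},
$$

so that $K=\{h:\|\widetilde A(h)\|\le1\}$.

### 4.1 Saturated Models

Suppose that $d=pq$. This holds in the block setting when $\mathcal P$ contains every latent transition table.

**Proposition 4.1 (Flat Minima).** *If $d=pq$, then $\min Q_g=\max(|b|^2,|c|^2)$, and*

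$$
\mathcal H_g(0)=\begin{cases}\{h\in K:\widetilde A(h)^\top b=c\},\ \text{of dimension }(p-1)q,&\text{if }|b|>|c|,\\[2pt] \{h\in K:\widetilde A(h)\,c=b\},\ \text{of dimension }p(q-1),&\text{if }|b|<|c|.\end{cases}
$$

For $p,q\ge2$, models at mutual distance of order $\sqrt{N/n}$ therefore all minimize the loss up to a relative error $o_P(1/N)$.

### 4.2 One Parameter & the Folded Cauchy Law

Take a centered Cauchy variable of scale $\kappa$, and replace it by its reciprocal if it falls outside $[-1,1]$. The result $F_\kappa$ has density

$$
\frac1\pi\Big(\frac{\kappa}{\kappa^2+y^2}+\frac{\kappa}{1+\kappa^2y^2}\Big),\qquad -1\le y\le1 .
$$

**Proposition 4.2 (Folded Cauchy Law).** *Let $d=1$ and $\widetilde A(1)=\varsigma\,\beta_W\beta_V^\top$, with $\varsigma>0$ and unit vectors $\beta_W,\beta_V$. Then $\widehat h$ has the law of $F_\kappa/\varsigma$, where $\kappa^2=\operatorname{Var}(\beta_V^\top c)/\operatorname{Var}(\beta_W^\top b)$.*

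**Example 4.1 (Two Latent States).** In the block setting, let $z,a\in\{\pm1\}$ and $T_\theta(z'\mid z,a)=(1+\theta az')/2$, with $|\theta^*|<1$. Take equal blocks, and take the emissions, the data distribution and the initial state to be uniform. The reward is $z$, the discount factor is $\gamma$, and the target policy always plays $a=1$. Realizability holds with radii independent of $N$. Then

$$
\sqrt{\frac nN}\,\big(J(\widehat\theta)-J(\theta^*)\big)\Rightarrow\frac{\gamma\sqrt{\sqrt2+2\theta^{*2}}}{1-\gamma}\;F_\kappa,\qquad \kappa^2=\frac{\sqrt2\,(1-\theta^{*2})}{1+\sqrt2\,\theta^{*2}} .
$$

By comparison, the MLE is $\mathbb E_n[az']$, whose variance is $(1-\theta^{*2})/n$ for every $N$.

**Example 4.2 (Estimating a Mean).** Let an $N\times N$ array have i.i.d. $\mathcal N(\theta^*,1)$ entries. The estimator of Franguridi and Moon (2022) subtracts $\theta$ from each entry and minimizes the operator norm. It satisfies $\sqrt N(\widehat\theta-\theta^*)\Rightarrow F_1$, whereas the sample mean has error of order $1/N$.

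## 5 Other Related Work

**Decision-Aware and Minimax RL.** Value-aware losses were introduced by Farahmand et al. (2017). Dann et al. (2026) study minimax simulator learning, including its benefits under misspecification. Model-free minimax estimators are first-order efficient under suitable conditions (Uehara et al., 2021). There the weight and value functions are opposing players, whereas in MML they are maximized together.

**Many Moments.** Newey and Windmeijer (2009) obtain Gaussian limits for quadratic criteria with a growing number of moments. The choice between operator and Hilbert–Schmidt norms also arises in kernel dependence measures (Gretton et al., 2005).

**Random Matrices and Completions.** Minimizing a norm over a free block is the problem of Parrott (1978) and Davis, Kahan and Weinberger (1982). Proposition 4.1 is an asymptotic form of their solution. Subcritical perturbations of finite rank are known to move the top eigenvalue very little (Knowles and Yin, 2013). Closest to our analysis, Gorin and Shkolnikov (2017) found Gamma limits for the increments of the top eigenvalue along the minors of a Gaussian ensemble. Lemma B.2 adapts their integration by parts argument, which they credit to Guionnet and Zeitouni, to a variance profile. Formula (3) for the spectral edge is also known (Lehner, 1999; Bandeira et al., 2023). Our contribution is the limit of the increment as a function of the model, and the law of its minimizer.

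## 6 Discussion and Future Work

With large Euclidean classes, the error of MML is governed by the top singular vectors of pure noise. Passing from products to a kernel ball removes this effect, so the kernel loss has a statistical justification as well as a computational one.

Our results concern well-specified models of fixed dimension. In the distractor setting they cover the whole range in which $\sqrt{N/n}\to0$. In the block setting, the condition $n\ge N^6$ comes from a Gaussian coupling, and we have not determined the smallest sufficient sample size. When $Q_g$ has several minimizers, we identify the limiting set but not the point that an exact solver selects.

## A Glossary of Terms

| Symbol | Meaning |
|---|---|
| $n$, $N$, $d$ | Sample size, size of the classes, number of parameters |
| $X,B,C,G$ | Blocks of the loss matrix $Z$ |
| $\sigma,\mathbf u,R$ | Norm of $G$, its top singular pair, pseudo-inverse of $\sigma I-H$ |
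| $Y_h$ | Border joining relevant and spare features |
| $Q_n$, $Q_g$ | Rescaled loss and its limit |
| $\Pi_l$ | Projection onto the coordinates of class $l$ |

## B The Limit Law

We use the Sudakov–Fernique and Dudley inequalities, Gaussian concentration, and the usual bounds on singular values of Gaussian matrices (Vershynin, 2018). Two further published results are stated where they are needed.

### B.1 Stability of the Limit Problem

For $t>0$, a Schur complement shows that

$$
Q_g(h)\le t\iff\begin{pmatrix}M(h)&g\\g^\top&t\end{pmatrix}\succeq0. \tag{4}
$$

Hence $Q_g$ is convex and lower semicontinuous. Since $A$ is injective, $\|\widetilde A(\cdot)\|$ is a norm. So $K$ is compact, and its interior is $\{h:M(h)\succ0\}$.

If $Q_g(h)<\infty$, then $g$ is orthogonal to $\ker M(h)$ and so lies in the range of $M(h)$. Cauchy–Schwarz for the form $M(h)$ gives

$$
Q_g(h)=g^\top y\qquad\text{whenever }h\in K\text{ and }M(h)y=g. \tag{5}
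$$

**Lemma B.1.** *Fix a vector $g$ and a closed ball $\mathcal B\supset K$. Let deterministic functions $Q_n:\mathcal B\to[0,\infty]$ satisfy (2). Suppose that $g_n(h)\to g$ and $M_n(h,t)\to M(h)$, uniformly over $h\in\mathcal B$ and bounded $t$. Then $Q_n(0)\to Q_g(0)$ and $\inf Q_n\to\min Q_g$. For each $\varepsilon>0$, the sets $\{Q_n\le\inf Q_n+\varepsilon\}$ converge to $\mathcal H_g(\varepsilon)$ in Hausdorff distance. These conclusions persist if $Q_n$ is changed by $o(1)$ uniformly.*

*Proof.* If $h_n\to h$ and $Q_n(h_n)\le t$ along a subsequence, then (2) gives $tM(h)\succeq gg^\top$. Thus

(i) $\liminf Q_n(h_n)\ge Q_g(h)$ whenever $h_n\to h$.

If $h\in\operatorname{int}K$ and $t>Q_g(h)$, then $tM(h)\succ gg^\top$, so $Q_n(h)\le t$ eventually. Thus

(ii) $Q_n(h)\to Q_g(h)$ for $h\in\operatorname{int}K$.

Both properties survive a uniform $o(1)$ change, and we use nothing else.

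By convexity along segments from $0$, the infimum of $Q_g$ over $\operatorname{int}K$ is $\min Q_g$. With compactness of $\mathcal B$, (i) and (ii) give $\inf Q_n\to\min Q_g$. By (i), every limit point of the sublevel sets lies in $\mathcal H_g(\varepsilon)$.

Conversely, let $U=\{h\in\operatorname{int}K:Q_g(h)<\min Q_g+\varepsilon\}$, which is nonempty. By (ii), each point of $U$ eventually belongs to the sublevel sets. The open segment from a point of $U$ to any point of $\mathcal H_g(\varepsilon)$ lies in $U$. So $U$ is dense in the compact set $\mathcal H_g(\varepsilon)$, and Hausdorff convergence follows. ∎

### B.2 The Edge of the Noise Spectrum

Let $G^0$ have independent $\mathcal N(0,k_{ij})$ entries in row class $i$ and column class $j$, where class $l$ has $(\alpha_l+o(1))N$ members. We use the following standard result.

**Global law** (Girko, 2001; Alt et al., 2017). There are compactly supported measures $\tau_l$ of mass $\alpha_l$ such that, for bounded Lipschitz $\varphi$,

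$$
N^{-1}\operatorname{tr}\big[\Pi_l\,\varphi(\operatorname{dil}(G^0)/\sqrt N)\big]\to\int\varphi\,d\tau_l\quad\text{in probability}.
$$

For $\zeta$ to the right of the supports, the transforms $s_l(\zeta)=\int(\zeta-t)^{-1}d\tau_l(t)$ satisfy $\zeta=\alpha_l/s_l(\zeta)+(ks(\zeta))_l$.

**Lemma B.2.** *The maximizer $f$ in (3) is unique and positive, and*

$$
\lambda=\alpha_l/r_l+(kr)_l\quad\text{for all }l. \tag{6}
$$

*Let $G=SG^0$, where $S$ is deterministic and diagonal with $\|S-I\|\to0$. Then, in probability,*

$$
\frac{\sigma}{\sqrt N}\to\lambda,\qquad \widehat f_l:=|\Pi_l\mathbf u|^2\to f_l,\qquad\frac{\operatorname{tr}(\Pi_lR)}{\sqrt N}\to r_l,\qquad\frac{\|R\|}{\sqrt N}\to0 .
$$

*Proof.* **Step 1: the edge.** Since $\|G-G^0\|=o_P(\sqrt N)$, the global law also holds for $G$. Let $\lambda'$ be the largest point of the supports, so that $\sigma/\sqrt N\ge\lambda'-o_P(1)$.

The monotone limits $r'_l=\lim_{\zeta\downarrow\lambda'}s_l(\zeta)$ are positive. They are finite because every entry of $ks(\zeta)$ is at most $\zeta$. Hence $(\lambda',r')$ satisfies (6). For admissible $f$, the AM–GM inequality and the symmetry of $k$ give

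$$
\Lambda(f)\le\frac12\sum_l\Big[\frac{\alpha_lf_l}{r_l'}+r'_l(kf)_l\Big]=\frac12\sum_lf_l\Big[\frac{\alpha_l}{r'_l}+(kr')_l\Big]=\lambda'. \tag{7}
$$

Equality requires $\alpha_lf_l=r_l'^2(kf)_l$ for all $l$. By Perron–Frobenius, at most one admissible $f$ satisfies this, and such an $f$ is positive.

**Step 2: the masses.** Let $\sigma(f)$ be the maximum of $u^\top G^0v$ over vectors whose class components satisfy $|u_i|^2=f_i$ and $|v_j|^2=f_j$. Compare this process with

$$
\sum_i\sqrt{(kf)_i}\,\xi_i^\top u_i+\sum_j\sqrt{(kf)_j}\,\xi_j^\top v_j,
$$

where the $\xi_l$ are independent standard Gaussian vectors. The increment variance of the second process exceeds that of the first by

$$
2\sum_{i,j}k_{ij}(f_i-u_i^\top u_i')(f_j-v_j^\top v_j')\ge0.
$$

Sudakov–Fernique gives $\mathbb E\sigma(f)\le\sqrt N(\Lambda(f)+o(1))$.

Each $\sigma(f)$ has Gaussian concentration at scale $O(1)$. Also $|\sigma(f)-\sigma(f')|\le2\|G^0\|\,|\sqrt f-\sqrt{f'}|$. Using finite nets of admissible vectors, we obtain $\sigma/\sqrt N\le\Lambda(\widehat f)+o_P(1)$.

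Together with Step 1, this shows that $\lambda=\lambda'$, that the maximizer $f$ is unique and positive, and that $r=r'$. It also gives $\sigma/\sqrt N\to\lambda$ and $\widehat f\to f$. By concentration, $\mathbb E\sigma/\sqrt N\to\lambda$.

**Step 3: the resolvent.** In this step $x$ and $y$ index rows and columns, $k_{xy}$ is the value of $k$ on their classes, and $1_x,1_y$ are coordinate vectors. Almost surely $\sigma$ is simple, and second-order perturbation theory gives

$$
\frac{\partial^2\sigma}{\partial G_{xy}^2}=\chi_{xy}^\top R\,\chi_{xy},\qquad\chi_{xy}=v_y1_x+u_x1_y .
$$

Put

$$
D=\sum_{x,y}k_{xy}\chi_{xy}\chi_{xy}^\top=\sum_l(k\widehat f)_l\Pi_l+\sum_{l,l'}k_{ll'}\Pi_l\mathbf u\mathbf u^\top\Pi_{l'} .
$$

For a centered Gaussian $\xi$ and a convex Lipschitz $\varphi$, integration by parts gives $\mathbb E[\xi\varphi'(\xi)]\ge\operatorname{Var}(\xi)\,\mathbb E\varphi''(\xi)$, where $\varphi''$ is the almost-everywhere derivative. Since $\sigma$ is convex and homogeneous of degree one in $G$,

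$$
\mathbb E\sigma=\sum_{x,y}\mathbb E\Big[G_{xy}\frac{\partial\sigma}{\partial G_{xy}}\Big]\ge(1-o(1))\,\mathbb E\operatorname{tr}(DR). \tag{8}
$$

For $\eta>0$, let $R_\eta=R(I+\eta\sqrt NR)^{-1}$. Then $0\preceq R_\eta\preceq R$ and $\|R_\eta\|\le1/(\eta\sqrt N)$. Moreover,

$$
R_\eta=\big((\sigma+\eta\sqrt N)I-H\big)^{-1}-\frac{\mathbf u\mathbf u^\top}{2\eta\sqrt N}.
$$

The global law therefore gives $\operatorname{tr}(\Pi_lR_\eta)/\sqrt N\to s_l(\lambda+\eta)$. The last sum in $D$ has bounded rank and norm. So (8) and bounded convergence yield

$$
\limsup_N\frac{\mathbb E\operatorname{tr}\big(D(R-R_\eta)\big)}{\sqrt N}\le\lambda-\sum_l(kf)_l\,s_l(\lambda+\eta). \tag{9}
$$

The right side tends to $0$ as $\eta\downarrow0$, because $\sum_l(kf)_lr_l=\Lambda(f)=\lambda$.

It remains to remove $D$. The span of the unit vectors $\Pi_l\mathbf u/\widehat f_l^{1/2}$ is invariant under $D$. In these coordinates its quadratic form is

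$$
\sum_{i,j}k_{ij}\big(\widehat f_j^{1/2}t_i+\widehat f_i^{1/2}t_j\big)^2,
$$

which vanishes only on multiples of $\mathbf u^-=(u,-v)$. On the orthogonal complement of the span, $D\succeq\min_l(k\widehat f)_l\,I$. Since $\widehat f\to f>0$, there is a constant $c_1>0$ such that $D\succeq c_1(I-\mathbf u^-\mathbf u^{-\top}/2)$ with probability tending to one. As $R\mathbf u^-=\mathbf u^-/(2\sigma)$, on that event

$$
\operatorname{tr}(R-R_\eta)\le c_1^{-1}\operatorname{tr}\big(D(R-R_\eta)\big)+1/(2\sigma).
$$

By (9), $\operatorname{tr}(R-R_\eta)/\sqrt N\to0$ in probability as $N\to\infty$ and then $\eta\downarrow0$. This proves the limit of $\operatorname{tr}(\Pi_lR)$. The last claim follows from $\|R\|\le\operatorname{tr}(R-R_\eta)+\|R_\eta\|$. ∎

**Positivity of the constants.** This is immediate in the distractor setting. In the block setting, (6) gives $(kr)_l<\lambda$, so $M_W=\operatorname{diag}(\lambda-(kr)_i)\succ0$. For a unit vector $\beta$, bounding variances by second moments gives

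$$
\sum_ir_i\,\beta^\top\Sigma_i\beta\le\sum_j(kr)_j\Pr(z'=j)\,(\beta^\top\psi(j))^2<\lambda.
$$

Hence $M_V\succ0$. Finally, $\Gamma_W,\Gamma_V\succ0$ because $f>0$, $k_{ij}>0$ and $\Sigma\succ0$.

### B.3 The Border

The functions $\phi e_\theta^\top$ are bounded and Lipschitz in $\theta$. Dudley's inequality and Assumption 1 give, for some $c_2>0$,

$$
\sup_\Theta\|X(\theta)-\sqrt n\,\bar X(\theta)\|=O_P(1),\qquad\|\bar X(\theta)\|\ge c_2|\theta-\theta^*|. \tag{10}
$$

We now show that Lemma B.2 applies, that $Y_0^\top\mathbf u\Rightarrow g$, and that

$$
\frac{X(\theta_h)}{\sqrt N}\to A(h),\qquad\frac{Y_h^\top RY_h}{\sqrt N}\to\lambda I-M(0),\qquad(Y_h-Y_0)^\top\mathbf u\to0 \tag{11}
$$

in probability, uniformly over $h$ in any fixed ball. The first limit in (11) follows from (10). In the block setting we prove these claims for a matrix that is uniformly within $o_P(N^{-1/2})$ of $Z(\theta_h)$. That replacement changes $2\sqrt N\|Z(\theta_h)\|$ by $o_P(1)$.

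**Distractor setting.** Let $\Phi$, $E_h$, $\Omega$ and $\Omega'$ have one row per transition, equal respectively to $\phi(x)$, $e_{\theta_h}$, $(\omega_1,\dots,\omega_m)/\sqrt n$ and $-(\omega'_1,\dots,\omega'_N)/\sqrt n$. Then

$$
B=\Omega'^\top\Phi,\qquad C(\theta_h)=\Omega^\top E_h,\qquad G=\sqrt n\,\Omega^\top\Omega'.
$$

Since $N/n\to0$, the Gram matrix of $[\Omega,\Omega']$ is $I+o_P(1)$ in operator norm. The Gram matrix of $[\Phi,E_0]/\sqrt n$ tends to $\operatorname{diag}(I_p,\Sigma)$.

Given $\Omega$, the columns of $G$ are i.i.d. $\mathcal N(0,\Omega^\top\Omega)$. A rotation of the rows diagonalizes this covariance. It leaves the four quantities in Lemma B.2 unchanged, because there is only one row class. The lemma therefore applies conditionally on $\Omega$.

Replace $(\Omega,\Omega')$ by $(O\Omega,O\Omega')$, where $O$ is an independent Haar orthogonal matrix of order $n$. This preserves the joint law of the data and does not change $G$. We condition on everything except $O$. For fixed vectors $y,y'$ and a fixed matrix $L$, the second and fourth moments of the Haar measure give

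$$
\mathbb E[y^\top OLO^\top y']=\frac{y^\top y'}n\operatorname{tr}L,\qquad\operatorname{Var}(y^\top OLO^\top y')\lesssim\frac{|y|^2|y'|^2}{n^2}\|L\|_F^2 .
$$

Up to sign, each entry of $Y_0^\top RY_0$ has this form, with $y,y'$ columns of $[\Phi,E_0]$. Writing $R$ in blocks according to the rows and columns of $G$, the matrix $L$ is one of

$$
\Omega'R_{22}\Omega'^\top,\qquad\Omega R_{11}\Omega^\top,\qquad\Omega'R_{21}\Omega^\top .
$$

Their traces are $(1+o_P(1))\sqrt N$, $(\rho+o_P(1))\sqrt N$ and $O_P(\sqrt N)$. In each case $\|L\|_F^2\le(1+o_P(1))\|R\|\operatorname{tr}R=o_P(N)$. Thus

$$
Y_0^\top RY_0/\sqrt N\to\operatorname{diag}(I_p,\rho\Sigma)=\lambda I-M(0).
$$

Next, $Y_0^\top\mathbf u=(\Phi^\top O\Omega'v,\,-E_0^\top O\Omega u)$. The pair $[\Omega'v,\Omega u]$ has Gram matrix $I_2+o_P(1)$. Its image under $O$ can therefore be written as $n^{-1/2}\Xi(I_2+o_P(1))$, where $\Xi$ is a standard Gaussian $n\times2$ matrix independent of $[\Phi,E_0]$. Hence $Y_0^\top\mathbf u\Rightarrow g$.

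For uniformity in $h$, note that $\|E_h-E_{h'}\|_F\lesssim\sqrt N|h-h'|$. For fixed $y$, the vector $Oy$ is sub-Gaussian at scale $|y|/\sqrt n$. Dudley's inequality on a fixed ball in $\mathbb R^d$ gives

$$
\mathbb E\sup_h|(E_h-E_0)^\top Oy|^2\lesssim|y|^2N/n .
$$

Taking $y=\Omega u$ proves the third limit in (11). Now take $y=\Omega\xi$, where $\xi$ consists of the first $m$ coordinates of a column of $R^{1/2}$, and sum over the columns. This gives

$$
\sup_h\|R^{1/2}(Y_h-Y_0)\|_F^2=O_P(\operatorname{tr}R\cdot N/n)=o_P(\sqrt N),
$$

which extends the second limit in (11) from $h=0$ to the ball.

**Block setting.** Choose each spare feature to be centered and supported on a single latent class. The entries of $Z(\theta^*)$ indexed by $(w,V)$ and $(\tilde w,\tilde V)$ have covariance

$$
\mathbb E\big[w\,\tilde w\,\operatorname{Cov}(V(s'),\tilde V(s')\mid x)\big].
$$

Given $x=i$, the value features have covariance $\Sigma_i\oplus\bigoplus_jk_{ij}I$. The weight features are orthonormal, and each is supported on one class. So distinct rows of $Z(\theta^*)$ are uncorrelated, and a row supported on class $i$ has covariance $\Sigma_i\oplus\bigoplus_jk_{ij}I$.

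We use Theorem 1.1 of Zhai (2018). It concerns $n$ i.i.d. centered vectors in $\mathbb R^{d'}$ of norm at most $\beta$. Their sum divided by $\sqrt n$ is within $5\sqrt{d'}\beta(1+\log n)/\sqrt n$, in quadratic Wasserstein distance, of the Gaussian with the same covariance.

Here $d'=O(N^2)$. Also $\beta=O(N)$, since the lower bounds on $\mu$ and $\nu$ make both full feature vectors $O(\sqrt N)$ in norm. We can therefore couple $Z(\theta^*)$ to a Gaussian matrix with the same covariance, at Frobenius distance

$$
O_P(N^2\log n/\sqrt n)=o_P(N^{-1/2}).
$$

The difference $e_\theta-e_{\theta^*}$ is a function of $x$, so it equals $\bar X(\theta)^\top\phi(x)$. Let $\bar\phi$ be the full vector of weight features. The first $q$ columns of $Z(\theta)-Z(\theta^*)$ are

$$
\sqrt n\,\mathbb E_n[\bar\phi\phi^\top]\,\bar X(\theta)=\sqrt n\left[\begin{pmatrix}I_p\\0\end{pmatrix}+O_P\big(\sqrt{N/n}\big)\right]\bar X(\theta), \tag{12}
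$$

by a second moment bound, and the other columns vanish. At $\theta=\theta_h$ the error in (12) is $O_P(N/\sqrt n)=o_P(N^{-1/2})$. We may thus replace $Z(\theta_h)$ by

$$
\begin{pmatrix}X^0+\sqrt n\,\bar X(\theta_h)&B^\top\\C&G\end{pmatrix}, \tag{13}
$$

where $X^0,B,C,G$ are independent centered Gaussian matrices that do not depend on $h$.

In (13), $X^0=O_P(1)$ and $G$ has the law of $G^0$. The border $Y$ has independent rows, and the nonzero part of a row of class $l$ has covariance $\Sigma_l$. Given $G$, the vector $Y^\top\mathbf u$ is centered Gaussian with covariance $\operatorname{diag}(\sum_j\widehat f_j\Sigma_j,\sum_i\widehat f_i\Sigma_i)$. The matrix $Y^\top RY$ has conditional mean

$$
\operatorname{diag}\Big(\sum_j\operatorname{tr}(\Pi_jR)\Sigma_j,\ \sum_i\operatorname{tr}(\Pi_iR)\Sigma_i\Big),
$$

and its entries have conditional variance $O(\|R\|_F^2)=o_P(N)$. Lemma B.2 now gives $Y^\top\mathbf u\Rightarrow g$ and (11).

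### B.4 Main Results

*Proof of Theorem 3.1.* Fix a closed ball $\mathcal B\supset K$. By Skorokhod's representation theorem, we may assume that the finitely many convergences in Lemma B.2 and Section B.3 hold almost surely. Since

$$
0\preceq R-R(I+\delta R)^{-1}\preceq\delta\|R\|\,R,
$$

and $\delta\|R\|\to0$ for bounded $t$, we get $M_n(h,t)\to M(h)$ and $g_n(h)\to g$ uniformly. Lemma B.1 gives all three limits for minimization over $h\in\mathcal B$. In particular, $\|Z(\theta^*)\|/\sqrt N\to\lambda$.

By (10), the original matrix satisfies $\|Z(\theta_h)\|\ge c_2\sqrt N|h|-O_P(1)$ uniformly over $\theta_h\in\Theta$. With probability tending to one, all near-minimizers therefore have $|h|\le(\lambda+1)/c_2$. Choosing $\mathcal B$ to contain this ball completes the proof. ∎

*Proof of Theorem 3.2.* (a) In the representation above, every limit point of $\widehat h_n$ lies in $\bigcap_{\varepsilon>0}\mathcal H_g(\varepsilon)=\mathcal H_g(0)$, a compact set. The derivative of $Q_g$ at $0$ in a fixed direction $h\ne0$ is $-2b^\top\widetilde A(h)c$, which is almost surely nonzero. Thus $0\notin\mathcal H_g(0)$ almost surely, which proves (a).

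(b) *Uniqueness.* Suppose that $h\pm\Delta$ are both minimizers, with $\Delta\ne0$ and common value $t>0$. Then $h$ is also a minimizer. Choose $y$ with $M(h)y=g$. By (5), the matrix in (4) annihilates $(y,-1)$. It is the average of the positive semidefinite matrices at $h\pm\Delta$, so each of these annihilates $(y,-1)$ too. Hence $\operatorname{dil}(A(\Delta))y=0$.

It follows that $g$ belongs to

$$
\big\{M(h')y:\ |\Delta|=1,\ h'\perp\Delta,\ y\in\ker\operatorname{dil}(A(\Delta))\big\}.
$$

The rank condition gives $\operatorname{rank}\operatorname{dil}(A(\Delta))\ge2d$. This semialgebraic set thus has dimension at most $2(d-1)+(p+q-2d)<p+q$. Since $g$ has a density, the minimizer is almost surely unique. Therefore $\widehat h_n\Rightarrow\widehat h$, and the delta method gives the OPE limit.

*Symmetry.* The change $(g_W,g_V,h)\mapsto(g_W,-g_V,-h)$ preserves both $Q_g(h)$ and the law of $g$.

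*Support.* The vectors $\beta\in\mathbb R^p$ with $A(\Delta)^\top\beta=0$ for some unit $\Delta$ form a set of dimension at most $(d-1)+(p-d)<p$. Take $\beta$ outside this set. For $h_0\in\operatorname{int}K$, put

$$
y=(\beta,0),\qquad g_0=M(h_0)y,\qquad t_0=\beta^\top M_W\beta=Q_{g_0}(h_0).
$$

With $g=g_0$ and any $h$, the quadratic form of the matrix in (4) at $(y,-1)$ equals $t-t_0$. Hence $Q_{g_0}(h)\ge t_0$. Equality forces $M(h)y=g_0$, that is, $A(h-h_0)^\top\beta=0$, and so $h=h_0$.

By Lemma B.1 with $M_n=M$, the minimizers of $Q_g$ are close to $h_0$ when $g$ is close to $g_0$. Since $g$ has full support, $h_0$ lies in the support of $\widehat h$. That support is closed and contained in $K$, so it equals $K$. ∎

### B.5 The Kernel Loss

*Proof of Proposition 3.4.* Put $t=\sqrt n(\theta-\theta^*)$, $C_*=C(\theta^*)$ and $\Delta=C(\theta)-C_*$. Up to a term free of $\theta$,

$$
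\|Z(\theta)\|_F^2=\|X(\theta)\|_F^2+2\langle C_*,\Delta\rangle+\|\Delta\|_F^2 .
$$

A second moment bound gives $\|C_*\|_F=O_P(\sqrt N)$. We claim that $\langle C_*,\Delta\rangle=o_P(1)(|t|+|t|^2)$ uniformly on $\Theta$, and that $\|\Delta\|_F=o_P(1)$ uniformly for bounded $t$.

In the block setting, (12) gives $\|\Delta\|_F=O_P(\sqrt{N/n})|t|$. Both claims follow because $N/\sqrt n\to0$.

In the distractor setting, let $\dot E_l$ have rows $\partial_{\theta_l}(T_\theta\psi)(x)$ evaluated at $\theta^*$. Taylor's formula gives

$$
\Delta=n^{-1/2}\sum_{l=1}^dt_l\,\Omega^\top\dot E_l+O_P(|t|^2/\sqrt n)
$$

in Frobenius norm, with $\|\Omega^\top\dot E_l\|_F=O_P(\sqrt N)$. Given all the $x$'s and $\Omega$, the rows of $E_0$ are independent, centered and bounded. Hence

$$
\langle C_*,\Omega^\top\dot E_l\rangle=\langle E_0,\Omega\Omega^\top\dot E_l\rangle=O_P(\sqrt N).
$$

Both claims follow because $N/n\to0$.

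By (10), $\|X(\theta)\|_F\ge c_2|t|-O_P(1)$. Comparing with $t=0$ shows that the minimizing $t$ is $O_P(1)$. On bounded sets, the criterion is $\|X(\theta^*)+A(t)\|_F^2+o_P(1)$ uniformly. This quadratic has a fixed positive definite Hessian, and its minimizer is $-(A^*A)^{-1}A^*X(\theta^*)$. The central limit theorem for $X(\theta^*)$ finishes the proof. ∎

## C Scenarios & Considerations

In this section we conjugate by $M(0)^{-1/2}$. Then $g$ becomes $(b,c)$, and $M(h)$ becomes $I+\operatorname{dil}(\widetilde A(h))$.

*Proof of Proposition 4.1.* By symmetry, assume $|b|>|c|$; equality has probability zero. Testing (4) on $(b,0,-1)$ shows that $Q_g(h)\ge|b|^2$, and that equality forces $\widetilde A(h)^\top b=c$.

Conversely, suppose that $h\in K$ and $\widetilde A(h)^\top b=c$. Then (5) with $y=(b,0)$ gives $Q_g(h)=|b|^2$.

The map $\widetilde A$ is a bijection, and $bc^\top/|b|^2$ is a solution of norm $|c|/|b|<1$. The $q$ independent linear constraints thus define an affine space that meets the interior of $K$. The set of minimizers has dimension $pq-q$. ∎

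*Proof of Proposition 4.2.* The conjugated matrix is the identity except on the plane spanned by $(\beta_W,0)$ and $(0,\beta_V)$. By (5), $Q_g$ is a constant plus the criterion with $p=q=1$, cross entry $\varsigma h$, and vector $(\xi,\zeta)=(\beta_W^\top b,\beta_V^\top c)$.

Proposition 4.1 gives $\varsigma\widehat h=\zeta/\xi$ if $|\zeta|<|\xi|$, and $\varsigma\widehat h=\xi/\zeta$ otherwise. Since $\xi$ and $\zeta$ are independent centered Gaussians, $\zeta/\xi$ is Cauchy with scale $\kappa$. ∎

*Proof for Example 4.1.* Here $\psi(z')=z'$, $\alpha_l=1/2$, $k_{ij}=1+\theta^*az'$ and $\Sigma_i=1-\theta^{*2}$. Take $f_i=1/4$ and $f_j=1/2$. Then $kf\equiv1$, $r_i=1/\sqrt8$ and $r_j=1/2$. These values satisfy (6) with $\lambda=1+\sqrt2=\Lambda(f)$, so the calculation in (7) shows that $f$ is the maximizer. Consequently,

$$
M_W=\sqrt2\,I_4,\qquad M_V=1+\sqrt2\,\theta^{*2},\qquad\Gamma_W=I_4,\qquad\Gamma_V=1-\theta^{*2}.
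$$

The vector $A(1)=\mathbb E[\phi\,a]$ has unit norm, so $\varsigma^{-2}=\sqrt2+2\theta^{*2}$. Finally, $J(\theta)=\gamma\theta/(1-\gamma)$. Theorem 3.2 and Proposition 4.2 give the stated limit. The density ratios and value functions depend only on latent variables and are bounded uniformly in $N$, which gives realizability. ∎

*Proof for Example 4.2.* Rotate both sides so that the normalized all-ones vector is the first basis vector. Up to sign, the residual matrix is then exactly (13), with $n=N^2$, $\bar X(\theta)=\theta-\theta^*$, $p=q=1$, one class on each side, and $\alpha_l=k_{ij}=\Sigma_l=1$. No coupling is needed, so the argument following (13) and Section B.4 apply directly. We get $\lambda=2$ and $M_W=M_V=\Gamma_W=\Gamma_V=1$. Proposition 4.2 applies with $\varsigma=\kappa=1$. ∎
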